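# THE PRICE OF AN UNKNOWN ORDERING FOR MONOTONE AND UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

Birgé (1997) showed that not knowing the mode of a unimodal density adds at most $6n^{-1/2}$ to the $\mathbb L^1$-risk of the Grenander estimator. A mode is one way of ordering the sample space. We ask how far the result extends to other orderings, given by scores which all carry the dominating measure to the same measure on the line. For any $N$ monotone orderings, the additional risk is at most $13(\log N/n)^{1/2}$, and this order is optimal. For unimodal orderings, the extension fails already when $N=2$: on the integers with a weighted counting measure, we give two orderings for which the worst-case additional risk of every estimator is at least $c(\log n)^{-15}$. For bounded Lebesgue densities we prove a lower bound $cn^{-1/3}(\log n)^{-5/3}$, with two orderings depending on $n$, on the distance from the truth to the selected model.

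*Key words and phrases.* Grenander estimator, unimodal densities, oracle inequality, order restrictions, moment matching.

## 1. Introduction

A choice between estimators usually costs a multiplicative constant in $\mathbb L^1$. The minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) loses a factor 3. Bousquet, Kane and Moran (2019) showed that the optimal factor for general finite families is 2 when the estimator may leave the family. A factor 3 also multiplies the approximation term in the bounds of Baraud, Halconruy and Maillard (2022) for shape restricted densities.

The theorem of Birgé (1997) is an exception. He selects one of the Grenander estimators attached to the possible modes of a unimodal density. The factor is 1 and the remainder is $6n^{-1/2}$, whatever the density, while the risk itself is typically of order $n^{-1/3}$. His proof uses the fact that two such estimators cross only once. It does not tell whether the phenomenon belongs to this geometry or to order restrictions in general.

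Unknown orderings arise in several other problems. In the monotone single index model, Balabdaoui, Durot and Jankowski (2019) obtain the rate $n^{-1/3}$ under conditions on the design. Balabdaoui, Groeneboom and Hendrickx (2019) estimate the index at rate $n^{-1/2}$ under smoothness assumptions. Xu and Samworth (2021) treat log-concave densities with unknown homothetic contours. We know of no bound with leading constant 1 for arbitrary orderings, and of no example excluding one.

We call *price* of a family of orderings the smallest worst-case excess of risk over the Grenander estimator which knows the true ordering. The orderings are given by equidistributed scores, as defined in Section 2. Our results are the following.

1. The price of any $N$ monotone orderings is at most $13(\log N/n)^{1/2}$ (Theorem 1). This order is attained for large $n$ and $2\le N\le e^n$ (Proposition 1).
2. There are two explicit unimodal orderings of a weighted set of integers whose price is at least $c(\log n)^{-15}$ for all large $n$ (Theorem 2). Even among densities with Grenander risk $O(n^{-1/3})$, every estimator loses $cn^{-1/3}(\log n)^{-15}$ somewhere.
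3. Between two monotone orderings, one can always select a model within expected distance $O(n^{-1/2})$ of the truth. For suitable pairs of unimodal orderings depending on $n$, the best rate is $n^{-1/3}$ up to logarithms, even for bounded Lebesgue densities on an interval (Theorem 3).
4. For elliptically contoured unimodal densities on $\mathbb R^p$, the unknown center and shape cost at most $Cp\,n^{-1/2}$, with no moment or smoothness condition (Corollary 1).

Birgé's risk bound therefore extends to all finite families of monotone orderings, but not to all pairs of unimodal ones, with any remainder that decays like a power of $n$.

The discrete dominating measure in Theorem 2 amounts to grouping the data, and our proof needs it. For Lebesgue measure we bound only the selection error from below. The exponent 15 has not been optimized. We also leave open whether $n^{-1/2}$ is the exact price in Birgé's original problem.

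## 2. Orderings and their price

Throughout, $\|\cdot\|$ is the $\mathbb L^1$-norm of a function or the total variation norm of a measure. The letters $c,C$ denote positive absolute constants which may change from line to line.

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. Let $\lambda$ be either Lebesgue measure on an interval whose closure contains 0, or a measure with finite weights on the nonzero integers. We write $\Psi$ for the cone of nonnegative $\lambda$-integrable functions which are nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

**DEFINITION 1.** A *score* is a measurable map $s:\mathcal X\to\mathbb R$ under which the image of $\mu$ is $\lambda$. We set
$$\mathscr C_s=\{\psi\circ s:\psi\in\Psi\},\qquad d_s(f)=\inf_{g\in\mathscr C_s}\|f-g\|.$$
The orderings defined by the scores are called *monotone* if $\lambda$ is carried by $(0,\infty)$, and *unimodal* in general.

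For a finite measure $Q$ on the support of $\lambda$, with no mass at 0, put
$$GQ(u)=\inf_{0\le a<u}\ \sup_{b\ge u}\frac{Q((a,b])}{\lambda((a,b])}\qquad\text{for }u>0,$$
and define $GQ$ symmetrically for $u<0$. This is the usual slope of the concave envelope [Robertson, Wright and Dykstra (1988), Chapter 1]. We identify a measure with its $\lambda$-density when it has one. The map $G$ fixes $\Psi$, preserves total mass and is nondecreasing in $Q$. Comparing both $GQ$ and $GQ'$ with $G(Q\wedge Q')$ gives the known contraction property
$$\|GQ-GQ'\|\le\|Q-Q'\|\tag{2.1}$$
[compare Crandall and Tartar (1980) and Birgé (1987)].

Let $X_1,\dots,X_n$ be i.i.d. and let $Q_n^s$ be the empirical measure of the $s(X_i)$. The Grenander estimator for the score $s$ is $\tilde f_n^s=(GQ_n^s)\circ s$. If the true density is $\psi\circ s$, its risk depends only on $\psi$ and is denoted by $R_n(\psi)$.

**DEFINITION 2.** The *price* of a family $S$ of scores is
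$$\pi_n(S)=\inf_{\hat f}\ \sup_{s,\psi}\big\{\mathbb E_{\psi\circ s}\|\hat f-\psi\circ s\|-R_n(\psi)\big\}.$$
The infimum is over all estimators, possibly randomized. The supremum is over $s\in S$ and the probability densities $\psi\in\Psi$.

Birgé's result states that $\pi_n(S)\le6n^{-1/2}$ for $n\ge5$ when $\mu=\lambda$ is Lebesgue measure on $\mathbb R$ and $S$ consists of the translations $x\mapsto x-r$.

## 3. An estimator and risk bounds for monotone orderings

In this section the orderings are monotone. The construction rests on the fact that the distance to one cone is a linear functional on another.

**LEMMA 1.** *For any scores $s,t$ there is a measurable function $\phi_{s,t}$ with values in $[-1,1]$ such that*
$$\int\phi_{s,t}f\,d\mu\le d_t(f)\quad\text{for all }f\in\mathbb L^1(\mu),$$
*with equality for all $f\in\mathscr C_s$.*

PROOF. The functional $d_t$ is sublinear, continuous and bounded by $\|\cdot\|$. Let $f=\sum_kc_k\mathbf 1_{A_k}$ be a finite sum, with $c_k\ge0$ and nested sets $A_k$ of finite measure. If $g\in\mathscr C_t$, then $\mathbf 1_{g>y}\in\mathscr C_t$ for every $y>0$. Hence
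$$\|f-g\|=\int_0^\infty\|\mathbf 1_{f>y}-\mathbf 1_{g>y}\|\,dy\ge\sum_kc_kd_t(\mathbf 1_{A_k}).$$
Together with sublinearity, this shows that $d_t(f)=\sum_kc_kd_t(\mathbf 1_{A_k})$.

The upper level sets of all members of $\mathscr C_s$ form a single chain. Therefore $d_t$ is additive on the simple members of $\mathscr C_s$, and on all of $\mathscr C_s$ by continuity. The map $f-f'\mapsto d_t(f)-d_t(f')$ is thus a well-defined linear functional on $\mathscr C_s-\mathscr C_s$, and it is dominated by $d_t$. By the Hahn–Banach theorem it extends to a linear functional on $\mathbb L^1(\mu)$ dominated by $d_t$. This extension has norm at most 1, and we take for $\phi_{s,t}$ the function representing it. □

The additivity used here is that of Choquet integrals on comonotone functions [Schmeidler (1986)]. When $\mathcal X$ is finite, $\phi_{s,t}$ can be found by linear programming.

**DEFINITION 3.** Write $P_n\phi=n^{-1}\sum_i\phi(X_i)$. For a finite family $S$, let $\hat s$ minimize $D_n(t)=\max_{s\in S}P_n\phi_{s,t}$ over $t\in S$. Our estimator is $\tilde f_n^{\hat s}$.

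This is a tournament of Yatracos' type in which the contestants are whole models.

**THEOREM 1.** *Let $S$ define $N$ monotone orderings and put $\varepsilon_n=(2\log N/n)^{1/2}$. Let the true density $f$ be arbitrary. For every $s\in S$ and every density $h=\psi\circ s$ with $\psi\in\Psi$,*
$$\mathbb E\,d_{\hat s}(h)\le2\|f-h\|+2\varepsilon_n,\tag{3.1}$$
$$\mathbb E\|\tilde f_n^{\hat s}-f\|\le R_n(\psi)+10\|f-h\|+9\varepsilon_n.\tag{3.2}$$
*In particular, $\pi_n(S)\le13(\log N/n)^{1/2}$.*

PROOF. Put $P\phi=\int\phi f\,d\mu$ and
$$\Delta=\max_t(P-P_n)\phi_{s,t},\qquad\Delta'=\max_t(P_n-P)\phi_{t,s}.$$
Each is a maximum of $N$ centered sub-Gaussian variables with variance factor $1/n$, so each has expectation at most $\varepsilon_n$. By Lemma 1,
$$d_{\hat s}(h)=\int\phi_{s,\hat s}h\,d\mu\le\|f-h\|+\Delta+D_n(\hat s),$$
$$D_n(\hat s)\le D_n(s)\le\Delta'+d_s(f)\le\Delta'+\|f-h\|.$$
This proves (3.1).

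For $\chi\in\Psi$ and any score $t$, the level sets of $\psi$ and $\chi$ are nested. Since $s$ and $t$ have the same image measure,
$$\|\psi\circ t-\chi\circ t\|=\int_0^\infty|\mu(\psi\circ s>y)-\mu(\chi\circ t>y)|\,dy\le\|\psi\circ s-\chi\circ t\|.$$
The triangle inequality then gives
$$\|\psi\circ s-\psi\circ t\|\le2d_t(\psi\circ s).\tag{3.3}$$

Fix $t$. Couple each $X_i$ with a variable of density $\psi\circ t$ so that they differ with probability $\frac12\|f-\psi\circ t\|$. By (2.1), changing one observation moves $\tilde f_n^t$ by at most $2/n$. Thus
$$r(t):=\mathbb E\|\tilde f_n^t-f\|\le R_n(\psi)+2\|f-\psi\circ t\|\le R_n(\psi)+2\|f-h\|+4d_t(h).$$
By the bounded differences inequality [McDiarmid (1989)], each variable $\|\tilde f_n^t-f\|-r(t)$ is sub-Gaussian with variance factor $1/n$. Hence $\mathbb E\|\tilde f_n^{\hat s}-f\|\le\mathbb E\,r(\hat s)+\varepsilon_n$, and (3.2) follows from (3.1). □

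REMARK. The proof of (3.1) does not use equidistribution, and it applies to regression. Let $Y_i=\psi(\theta^\top x_i)+\xi_i$, with arbitrary $x_i\in\mathbb R^p$, nonincreasing $\psi\ge0$, and independent centered sub-Gaussian errors of variance factor $\sigma^2$. Linear forms induce at most $n^{2p}$ weak orderings of the design. Take $\mu$ uniform on the design and replace $P_n\phi$ by $n^{-1}\sum_iY_i\phi(x_i)$. The resulting $\hat\theta$ satisfies
$$\mathbb E\min_{\chi\text{ nonincreasing}}\frac1n\sum_i|\psi(\theta^\top x_i)-\chi(\hat\theta^\top x_i)|\le4\sigma\Big(\frac{p\log n}n\Big)^{1/2}.$$

The order of the bound in Theorem 1 cannot be improved.

**PROPOSITION 1.** *There is an $n_0$ such that, for $n\ge n_0$ and $2\le N\le e^n$, some family of at most $N$ monotone orderings has price at least $c(\log N/n)^{1/2}$.*

PROOF. Let $\lambda$ be the uniform probability on $\{1,2\}$. By (2.1), $R_n(\psi)\le n^{-1/2}$.

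Suppose first that $\log N\ge256$. Take $\mu$ uniform on $\{1,2\}^N$, with the coordinates as scores. Let $f_j(x)=1+\varepsilon(3-2x_j)$, where $\varepsilon^2=\log N/(4n)$. These densities are at mutual distance $\varepsilon$, and their Kullback divergence from $\mu$ is at most $\varepsilon^2$. By Fano's lemma, every estimator has risk at least $\varepsilon/4$ at one of them. The price is therefore at least $\varepsilon/4-n^{-1/2}\ge\varepsilon/8$.

For smaller $N$, take $\mathcal X=\{1,2\}$ with the scores $x$ and $3-x$. It suffices to show that $\liminf n^{1/2}\pi_n>0$. Give the point 1 probability $(1+\theta n^{-1/2})/2$. With $\xi$ standard normal, $n^{1/2}R_n$ converges to
$$\rho(\theta)=\mathbb E\big|(|\theta|+\xi)_+-|\theta|\big|<\mathbb E|\xi|.$$
If an estimator gives masses $\hat p_1,\hat p_2$ to the two points, then $n^{1/2}$ times its loss is at least $|T_n-\theta|$, where $T_n=n^{1/2}(\hat p_1-\hat p_2)$.

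Suppose the lower limit is not positive. Along a subsequence we then have estimators with $\limsup\mathbb E_\theta|T_n-\theta|\le\rho(\theta)$ for all $\theta$. By tightness and Le Cam's third lemma, a further subsequence converges in law under every $\theta$. The limit is a randomized estimator in the $N(\theta,1)$ model [van der Vaart (1998), Theorem 7.10], with absolute error risk at most $\rho(\theta)$. This contradicts the admissibility of the observation itself under absolute error [Blyth (1951)]. □

## 4. Lower bounds for two unimodal orderings

Let $\mathcal X=\mathbb Z\setminus\{0\}$ and $\mu=\lambda$. For $k\ge1$, give each of the points $\pm2k$ weight $k!$, and each of the points $\pm(2k-1)$ weight $\lceil\log_2(k+1)\rceil^{13}k!$. Consider the scores
$$s_1(x)=x,\qquad s_2(x)=\begin{cases}x,&x\text{ odd},\\-x,&x\text{ even}.\end{cases}$$
The mode is known. The only question is whether the even points have been reflected.

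**THEOREM 2.** *There is an $m_0$ such that the following holds in this setting for all integers $m_0\le m\le n$. For every estimator $\hat f$ there are $j\in\{1,2\}$ and a density $\psi\in\Psi$ with $R_n(\psi)\le4m/n$ and*
$$\mathbb E_{\psi\circ s_j}\|\hat f-\psi\circ s_j\|\ge R_n(\psi)+c\,\frac mn(\log m)^{-15}.$$
*In particular, $\pi_n(\{s_1,s_2\})\ge c(\log n)^{-15}$ for $n\ge m_0$.*

The choice $m=\lceil n^{2/3}\rceil$ gives the second assertion of item 2 in the Introduction. The next theorem shows that the selection bound (3.1) fails without any help from atoms or long tails.

**THEOREM 3.** *Let $\mu=\lambda$ be Lebesgue measure on $[-1,1]$. For every large $n$ there are two scores $s_1,s_2$ with the following property. For every rule $\hat s$ with values in $\{s_1,s_2\}$, some density $f\in\mathscr C_{s_1}\cup\mathscr C_{s_2}$ with $1/4\le f\le1$ satisfies*
$$\mathbb E_f\,d_{\hat s}(f)\ge cn^{-1/3}(\log n)^{-5/3}.$$

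The exponent $1/3$ is optimal. The Grenander risk of such densities is $O(n^{-1/3})$ [Birgé (1989)]. One can compute both Grenander estimators on half of the sample and choose between them on the other half, losing a factor 3 and a term $O(n^{-1/2})$ [Devroye and Lugosi (2001), Chapter 6].

The proofs use three lemmas. The first two are variants of known tools. Priors with matching moments and slightly different supports were used for testing cones by Juditsky and Nemirovski (2002) and by Blanchard, Carpentier and Gutzeit (2018). For Poisson mixtures, see Wu and Yang (2016).

Indistinguishability is not enough for Theorem 2, because an estimator might recover its loss by improving on the Grenander estimator elsewhere. We therefore need a prior for which the Grenander estimator is almost Bayes. The idea that a truncated maximum likelihood estimator can be Bayes under absolute error appears, for a location parameter, in Kucerovsky, Marchand, Payandeh Najafabadi and Strawderman (2009).

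**LEMMA 2.** *Let $L\ge1$ be an integer and $\eta=1/(100L^2)$. There are finitely supported probability measures $\tau_a$, $1-\eta\le a\le1$, such that $\tau_a$ is carried by $[1/2,a]$, $\tau_a(\{a\})\ge9/10$, and the moments of $\tau_a$ up to order $L$ do not depend on $a$.*

PROOF. Let $1-\eta=x_0>\dots>x_L=1/2$ be the extremal points of the Chebyshev polynomial $T_L$, transported to $[1/2,1-\eta]$. Let $\ell_i$ be the associated Lagrange polynomials. On $[x_0,\infty)$, the function $(-1)^i\ell_i$ is nonnegative and nondecreasing. Interpolating $T_L$ gives
$$\sum_i|\ell_i(1)|\le T_L(1+8\eta)\le\cosh(4L\eta^{1/2})<1.1.$$
Put $w_i=\ell_i(1)_+$ and $w=\sum_iw_i<1.1$, and define
$$\tau_a=w^{-1}\Big[\delta_a+\sum_i(w_i-\ell_i(a))\delta_{x_i}\Big].$$
The weights are nonnegative. For every polynomial $q$ of degree at most $L$, we have $\int q\,d\tau_a=w^{-1}\sum_iw_iq(x_i)$. □

**LEMMA 3.** *Let $\theta_0>0$. Let $\tau,\tau'$ be probability measures on $[0,\infty)\cap[\theta_0-r,\theta_0+r]$ with equal moments up to order $L$. If $50r^2\le L\theta_0$, the corresponding mixtures of Poisson laws are at distance at most $4^{-L}$.*

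PROOF. Apply the Cauchy–Schwarz inequality with the Poisson$(\theta_0)$ law as weight. The squared distance is at most
$$\iint e^{(\theta-\theta_0)(\theta'-\theta_0)/\theta_0}\,d(\tau-\tau')(\theta)\,d(\tau-\tau')(\theta')\le4\sum_{j>L}\frac{r^{2j}}{j!\,\theta_0^j}\le4\sum_{j>L}\Big(\frac e{50}\Big)^j\le16^{-L}.\quad\square$$

The third lemma says that a large Poisson count is almost Bayes for a smooth prior. It is an absolute error analogue of second-order bounds such as that of Bickel (1981).

**LEMMA 4.** *Let $W\ge2$ and $0<\eta\le1/2$. Let $U$ have density $30u^2(1-u)^2$ on $[0,1]$ and put $\zeta=W(1-\eta U)$. Given $\zeta$, let $Z$ be Poisson with mean $\zeta$. For every function $T$,*
$$\mathbb E|T(Z)-\zeta|\ge\mathbb E|Z-\zeta|-C\eta^{-2}W^{-1/2}.$$

PROOF. Put $\sigma=W^{1/2}$ and $l=W\eta$, so that the error term is $C\sigma^3/l^2$. Let $q$ be the density of $\zeta$ and let $e(x)$ be the distance from $x$ to the complement of $[W-l,W]$. Then $q(x)\asymp e(x)^2/l^3$, and $q^{1/2}$ is Lipschitz on $\mathbb R$ with constant $Cl^{-3/2}$. Call an integer $z$ *interior* if $e(z)\ge B\sigma$, where $B\ge1$ is an absolute constant fixed below.

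Let $z$ be interior, so that $W/2\le z\le W$. The likelihood $\gamma_z(x)=e^{-x}x^z/z!$ is the density of a sum $\Gamma$ of $z+1$ independent standard exponential variables. By the Berry–Esseen theorem, for every real $u$,
$$\int(|z+u-x|-|z-x|)\gamma_z(x)\,dx=\int_0^u[2\mathbb P(\Gamma\le z+v)-1]\,dv\ge c\min\Big(\frac{u^2}\sigma,|u|\Big)-\frac{C|u|}\sigma.$$
Since $\mathbb E(\Gamma-z)^2\le C\sigma^2$, the Lipschitz property gives
$$\int|q(x)-q(z)|\gamma_z(x)\,dx\le C\big[q(z)^{1/2}\sigma l^{-3/2}+\sigma^2l^{-3}\big]\le Cq(z)\frac\sigma{e(z)}.$$
Moreover $1/\sigma\le\sigma/e(z)$. Consequently,
$$\int(|z+u-x|-|z-x|)\gamma_z(x)q(x)\,dx\ge q(z)\Big[c\min\Big(\frac{u^2}\sigma,|u|\Big)-\frac{C|u|\sigma}{e(z)}\Big].$$
For $B$ large enough, the right-hand side is nonnegative when $|u|\ge\sigma$. Otherwise it is at least $-Cq(z)\sigma^3/e(z)^2\ge-C\sigma^3/l^3$. Take $u=T(z)-z$ and sum over the at most $l$ interior integers. On these, $T$ gains at most $C\sigma^3/l^2$ over $Z$.

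On the other integers, $T$ gains at most $\mathbb E[|Z-\zeta|;\,Z\text{ not interior}]$. Conditionally on $\zeta$, this is at most $C\sigma^3/e(\zeta)^2$. Indeed, if $e(\zeta)\le2B\sigma$, we use the bound $\sigma$. If $e(\zeta)>2B\sigma$, the event forces $|Z-\zeta|\ge e(\zeta)/2$, and we use the third absolute moment. Integration against $q$ gives $C\sigma^3/l^2$ again. □

PROOF OF THEOREM 2. We take $m$ large throughout and put
$$L=\lceil\log_2m\rceil+1,\qquad k_0=2^{L-1}\ge m,\qquad W=L^{13},\qquad\eta=1/(100L^2).$$

*Step 1: the prior.* A *block* of rank $k$ is one of the pairs $\{2k-1,2k\}$ and $\{-(2k-1),-2k\}$. Its odd point is called heavy and its even point light. The mirror image of a block $b$ is $\bar b$. Blocks of rank less than $k_0$ are *central*. The $2K$ blocks with $k_0\le k<k_0+K$ are *active*, where $K\le m/2$ is chosen below. The two weights in an active block are $Wk!$ and $k!$.

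Independently for each active block, draw $a_b$ distributed as $1-\eta U$, with $U$ as in Lemma 4. Then draw $\theta_b$ from
$$\nu_{a_b},\qquad\text{where }\nu_a=\tfrac34\delta_{1/m}+\tfrac14\tau_a.$$
Define $g$ to be $a_b/k!$ at the heavy point and $\theta_b/k!$ at the light point. The corresponding masses are $Wa_b$ and $\theta_b$. Set $g=1/k_0!$ on the central blocks and $g=0$ on all remaining ones. Since $1/(k+1)\le\theta_b\le a_b\le1$, we have $g\in\Psi$. The total central mass is at most $4(W+1)/k_0\le1$.

Let $\Lambda=\int g\,d\lambda$, and let $K$ be the least integer for which $\mathbb E\Lambda\ge m+m^{2/3}$. Then
$$K\asymp m/W,\qquad\mathbb E\Lambda\le m+2m^{2/3},\qquad\operatorname{Var}\Lambda\le CmW.$$
The true density is $f=\psi\circ s_J$, where $J$ is independent and uniform on $\{1,2\}$ and
$$\psi=\Big(1-\frac mn\Big)\delta_1+\frac mn\,\frac g\Lambda.$$
By (2.1) and comparison with $\delta_1$, we have $R_n(\psi)\le4m/n$.

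*Step 2: Poisson counts.* Given $g$, let $\xi_1,\xi_2,\dots$ be i.i.d. with density $g/\Lambda$. Let $H$ be Poisson$(\Lambda)$ and $H'$ binomial$(n,m/n)$, all independent. Put $M=\sum_{i\le H}\delta_{\xi_i}$. Given $g$, the coordinates of $M$ are independent Poisson variables. In an active block we call them $Z_b$, of mean $Wa_b$, and $Y_b$, of mean $\theta_b$.

List $s_J(\xi_1),\dots,s_J(\xi_{H'})$ and $n-H'$ copies of the point 1 in random order. Since $s_J$ is an involution preserving $\mu$ and fixing 1, this is an $n$-sample from $f$. We apply $\hat f$ to it. The variance bound and Chebyshev's inequality give
$$\mathbb E\big[|\Lambda-m|+|H-m|+|H'-m|\big]\le Cm^{2/3},\qquad\mathbb P(H<H')\le CWm^{-1/3}.\tag{4.1}$$
Define $\hat g=[n\hat f-(n-m)\delta_1]\mathbf 1_{H\ge H'}$. It is a randomized function of the *observed counts*, that is, of the image of $M$ under $s_J$. By (4.1),
$$n\,\mathbb E\|\hat f-f\|\ge\mathbb E\|\hat g-g\circ s_J\|-CWm^{2/3}.\tag{4.2}$$

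*Step 3: the risk of the Grenander estimator.* We drop the index of a generic active block. Pooling its two points when they violate the ordering replaces its counts by
$$\tilde Y=\min\Big(Y,\frac{Y+Z}{W+1}\Big),\qquad\tilde Z=Z+Y-\tilde Y.$$
Let $\tilde M$ be the result of doing so in all active blocks. Pooling adjacent violators does not change the image under $G$.

The measure $\tilde M$ is already close to $\Psi$. Delete its central counts. Then raise its density at each point to the largest value found at that point or farther from 0 on the same side. This gives some $M^*\in\Psi$. The density on an active block of rank $k$ is at most $(Y+Z)/(Wk!)$. The blocks of lower rank on its side have total weight at most $2(W+1)(k-1)!$. Hence the raising adds at most $4H/m$ to the mass, and $\mathbb E\|\tilde M-M^*\|\le C$.

Since $G$ fixes $M^*+(n-m)\delta_1$, inequality (2.1) shows that $G(M+(n-m)\delta_1)$ is within $2\|\tilde M-M^*\|$ of $\tilde M+(n-m)\delta_1$. Also, $nQ_n^{s_J}$ is within $|H-H'|+|H'-m|$ of $M+(n-m)\delta_1$. Using (2.1) and (4.1), we get
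$$n\,\mathbb ER_n(\psi)\le2K\big[\mathbb E|\tilde Y-\theta|+\mathbb E|\tilde Z-Wa|\big]+Cm^{2/3}.$$

Let $\theta^*=a$ if $Y\ge1$, and $\theta^*=1/m$ if $Y=0$. Then $|\theta^*-\min(Y,a)|\le1/m$ and
$$\mathbb E|\tilde Y-\min(Y,a)|\le\mathbb E\Big|\frac{Y+Z}{W+1}-a\Big|\le CW^{-1/2}.$$
With the same error, $\tilde Z$ may be replaced by $Z+V$, where $V=Y-\min(Y,a)$. Given $a$, the variable $V$ is independent of $Z$, and $\mathbb EV^2\le2$. For $v\ge0$, the Berry–Esseen theorem gives
$$\mathbb E\big[|Z+v-Wa|-|Z-Wa|\,\big|\,a\big]=\int_0^v[2\mathbb P(Z\ge Wa-u\mid a)-1]\,du\le C\frac{v+v^2}{W^{1/2}}.$$
We conclude that
$$n\,\mathbb ER_n(\psi)\le2K\big[\mathbb E|\theta^*-\theta|+\mathbb E|Z-Wa|+CW^{-1/2}\big]+Cm^{2/3}.\tag{4.3}$$

*Step 4: the risk of an arbitrary estimator.* Put $b^J=b$ if $J=1$ and $b^J=\bar b$ if $J=2$. The counts observed in block $b$ are $Z_b$ and $Y_{b^J}$. The masses to be estimated there are $Wa_b$ and $\theta_{b^J}$. Let $T_b$ and $T_b'$ be the corresponding masses of $\hat g$. We clip them to $[0,W]$ and $[0,1]$, which can only reduce the loss.

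Let $\Pi_a$ be the Poisson mixture with mixing law $\nu_a$. Lemma 3 with $\theta_0=r=1$ gives $\|\Pi_a-\Pi_1\|\le m^{-2}$. Consider the joint law of $J$, the $a_b$ and the observed counts. It is within $2Km^{-2}\le1/m$ of the law $\mathbb P_0$ obtained by making the observed active light counts i.i.d. with law $\Pi_1$, independently of all the rest.

Under $\mathbb P_0$, the observed counts other than $Z_b$ are independent of $(a_b,Z_b)$. Lemma 4 therefore yields
$$\mathbb E|T_b-Wa_b|\ge\mathbb E|Z-Wa|-C\eta^{-2}W^{-1/2}-W/m.\tag{4.4}$$

For the light points, we claim that the posterior law of $\theta$ given $(a,Y)$ puts mass at least $3/4$ on $\theta^*$. If $Y=0$, this holds because the likelihood $e^{-\theta}$ is decreasing. If $Y\ge1$, the likelihood $e^{-\theta}\theta^Y$ is increasing on $[0,1]$. The atom $a$ then keeps at least $9/10$ of the posterior mass coming from $\tau_a$, while the atom $1/m$ has relative weight at most $C/m$. This proves the claim.

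It follows that, for every real $t$,
$$\mathbb E\big[|t-\theta|-|\theta^*-\theta|\,\big|\,a,Y\big]\ge\tfrac12|t-\theta^*|.$$
Conditioning on $J$, all the $a_b$, all the counts and the randomization, we obtain
$$\mathbb E|T_b'-\theta_{b^J}|\ge\mathbb E|\theta^*-\theta|+\tfrac12\mathbb E\big[|T_b'-a_{b^J}|;\,Y_{b^J}\ge1\big].$$
Under $\mathbb P_0$, the variable $J$ is independent of $(T_b',Y_{b^J},a_b,a_{\bar b})$. By the triangle inequality, the last expectation is thus at least
$$\tfrac12\,\mathbb E|a_b-a_{\bar b}|\,\big[1-\Pi_1(\{0\})\big]-1/m\ge c\eta.$$
Hence
$$\mathbb E|T_b'-\theta_{b^J}|\ge\mathbb E|\theta^*-\theta|+c\eta.\tag{4.5}$$

Sum (4.4) and (4.5) over the active blocks and combine with (4.2) and (4.3):
$$n\,\mathbb E\big[\|\hat f-f\|-R_n(\psi)\big]\ge2K\big[c\eta-C\eta^{-2}W^{-1/2}\big]-CWm^{2/3}.$$
Here $\eta\asymp L^{-2}$, $\eta^{-2}W^{-1/2}\asymp L^{-5/2}$ and $K\asymp mL^{-13}$. For large $m$, the right-hand side is at least $cmL^{-15}$. Some realization of $(J,\psi)$ gives an excess risk at least as large as this average. □

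PROOF OF THEOREM 3. Put $L=\lceil\log_2n\rceil$, $\eta=1/(100L^2)$ and $K=\lceil(25n/L)^{1/3}\rceil$. Divide $(0,1]$ into consecutive intervals $I_1,\dots,I_{2K}$ of equal length. Let $s_1$ be the identity. Let $s_2(x)=-x$ on the intervals $\pm I_{2k}$ and $s_2(x)=x$ elsewhere.

Set $a_+=1$ and $a_-=1-\eta$. Draw independent variables $\theta_k^\pm$ from $\tau_{a_\pm}$ and define
$$g=2+\frac{a_\pm-k}K\ \text{ on }\pm I_{2k-1},\qquad g=2+\frac{\theta_k^\pm-k}K\ \text{ on }\pm I_{2k}.$$
Then $g\in\Psi$, $1\le g\le2$ and $\Lambda=\int g\in[2,4]$. Take $f=g\circ s_J/\Lambda$, with $J$ independent and uniform on $\{1,2\}$.

Consider a Poisson process with intensity $ng\circ s_J$. Its counts in the intervals are sufficient. The law of the odd counts does not depend on $J$. Lemma 3 applies to each even count, with $\theta_0\ge n/(2K)$ and $r=n/(2K^2)$. The laws of the process given $J=1$ and $J=2$ are therefore within $2K4^{-L}=o(1)$ of each other. The process has at least $n$ points with probability $1-o(1)$, so the two laws of an $n$-sample are also within $o(1)$. Every rule thus selects the wrong score with probability at least $1/2-o(1)$.

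Since $s_2$ is an involution, the distance from $f$ to the wrong cone is $\Lambda^{-1}\inf_{\chi\in\Psi}\|g\circ s_2-\chi\|$. If $\theta_k^+=1$, the value of $g\circ s_2$ on $-I_{2k}$ exceeds its value on $-I_{2k-1}$ by $\eta/K$. Every $\chi\in\Psi$ then errs by at least $\eta/(2K^2)$ on these two intervals. By Markov's inequality, with probability at least $4/5$ this happens for at least $K/2$ indices. Hence
$$\mathbb E\,d_{\hat s}(f)\ge\Big(\frac3{10}-o(1)\Big)\frac\eta{16K}\ge cn^{-1/3}(\log n)^{-5/3}.\quad\square$$

## 5. Infinite families of monotone orderings

We return to monotone orderings. The proof of (3.2) used a maximum over $S$. A sequential construction avoids it and reduces the price to the selection error.

**PROPOSITION 2.** *Suppose that for each $i\ge1$ there is a rule $\hat s_i\in S$, based on $X_1,\dots,X_i$, such that $\mathbb E_f\,d_{\hat s_i}(f)\le Ai^{-1/2}$ for all densities $f\in\bigcup_{s\in S}\mathscr C_s$. Then $\pi_n(S)\le6An^{-1/2}+2/n$.*

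PROOF. Let $\hat s_0\in S$ be arbitrary. Let $\hat Q$ be the empirical measure of the variables $\hat s_{i-1}(X_i)$, and put $\hat f=(G\hat Q)\circ\hat s_n$. For $f=\psi\circ s$, set $e_i=\mathbb E\|f-\psi\circ\hat s_i\|$. Then $e_0\le2$, and $e_i\le2Ai^{-1/2}$ by (3.3).

Given the past, couple $X_i$ maximally with a variable $X_i'$ of density $\psi\circ\hat s_{i-1}$. The variables $\hat s_{i-1}(X_i')$ are i.i.d. with density $\psi$. By (2.1),
$$\mathbb E\|\hat f-f\|\le R_n(\psi)+\frac1n\sum_{i=0}^{n-1}e_i+e_n\le R_n(\psi)+\frac2n+\frac{6A}{n^{1/2}}.\quad\square$$

Let $v_p$ be the volume of the unit ball of $\mathbb R^p$. Elliptically contoured unimodal densities correspond to the scores
$$s_{\theta,A}(x)=v_p\big[(x-\theta)^\top A(x-\theta)\big]^{p/2},$$
where $\theta\in\mathbb R^p$ and $A$ is positive definite with determinant 1. These scores carry Lebesgue measure on $\mathbb R^p$ to Lebesgue measure on $(0,\infty)$.

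**COROLLARY 1.** *The price of this family is at most $Cp\,n^{-1/2}$ for all $p$ and $n$.*

PROOF. The rule below is related to Tukey's depth and to the matrix depth of Chen, Gao and Ren (2018). Let $\Phi_t$ consist of those signs of polynomials of degree at most 2 which integrate to zero against every member of $\mathscr C_t$. For $f=\psi\circ s_{\theta,A}$, put $D(t)=\sup_{\phi\in\Phi_t}\int\phi f$. We claim that
$$D(t)\le d_t(f)\le5D(t).\tag{5.1}$$
The first inequality is immediate. For the second, an affine change of variables reduces to $t=s_{0,I}$. Let $f_0=\psi\circ s_{0,A}$.

The difference $f(x)-f(-x)$ vanishes or has the sign of $\theta^\top Ax$, and this sign function belongs to $\Phi_t$. Hence $\|f_0(\cdot-\theta)-f_0(\cdot+\theta)\|\le2D(t)$. The level sets of $f_0$ meet each line parallel to $\theta$ in an interval. Halving the shift therefore cannot increase the distance, and $\|f-f_0\|\le2D(t)$.

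This proves (5.1) if $A=I$. Otherwise, $u^\top Au$ has a continuous law when $u$ is uniform on the sphere. Let $\kappa$ be its median. Then $\phi(x)=\operatorname{sign}(\kappa|x|^2-x^\top Ax)$ belongs to $\Phi_t$, and $g(x)=\psi(v_p\kappa^{p/2}|x|^p)$ belongs to $\mathscr C_t$. Since $\psi$ is nonincreasing,
$$\|f_0-g\|=\int\phi(f_0-g)=\int\phi f_0\le3D(t),$$
and (5.1) follows.

Let $\hat s_n$ minimize $\sup_{\phi\in\Phi_t}P_n\phi$ up to $1/n$. For measurability, both $t$ and $\phi$ may be restricted to countable dense subsets. Then $D(\hat s_n)\le2\Delta+1/n$, where $\Delta$ is the supremum of $|P_n\phi-\int\phi f|$ over the signs of polynomials of degree at most 2. Their positivity sets form a Vapnik–Chervonenkis class of dimension at most $(p+1)(p+2)/2$. Hence $\mathbb E\Delta\le Cp\,n^{-1/2}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. The conclusion follows from (5.1) and Proposition 2. □
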